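# The number of observations needed to realize a compatibility graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Shell showed that every disconnected or complete graph is the compatibility graph of some combinatorial filter. For $n$ vertices, their construction uses up to quadratically many observations. This paper determines how far that number can be lowered. Counting filters gives a lower bound of order $n/\log n$, but the worst case turns out to be $\Theta(n)$. Typical graphs are strictly easier: for almost every realizable graph, the minimum is $n/(2\log_2\log_2 n+O(1))$. We also determine, up to constant factors, the entire tradeoff between observations and additional states. Finally, we show that the saving for typical graphs is lost under Zhang and Shell's condition for constraint repair. With that condition imposed and no states added, almost every realizable graph requires $(1-o(1))n$ observations.

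## I. Introduction

A combinatorial filter reads a stream of sensor observations and, using finitely many states, reports an output after each one. Its states measure the memory a robot must carry, and its observations measure the distinctions its sensor must draw. Reducing the states is a clique cover problem on the filter's *compatibility graph*, subject to *zipper constraints* that preserve determinism.

Zhang and Shell [1] studied these two ingredients separately. To connect statements about graphs with filters, they proved a realization theorem: a graph is the compatibility graph of a filter exactly when it is disconnected or complete. Their proof spends one observation on every non-adjacent pair of vertices. Is so rich a sensor needed? Can additional states stand in for it? And when observations are scarce, can the graph and the zipper constraints still be chosen independently?

The table gives our answers. Each entry is the least number of observations for a graph on $n$ vertices, and all logarithms are base 2.

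| Setting | Worst case | Almost every graph |
|---|---|---|
| No spare states | $\Theta(n)$ | $\dfrac{n}{2\log\log n+O(1)}$ |
| No spare states, repair condition of [1] | $(1-o(1))n$ | $(1-o(1))n$ |
| $a$ spare states, $1\le a\le n/\log n$ | $\dfrac{n}{2\log a+O(1)}$ | $\dfrac{n}{2\log(a+\log n)+O(1)}$ |
| $a$ spare states, $a\ge n/\log n$ | $\Theta\Big(1+\dfrac{n^2}{(n+a)\log n}\Big)$ | the same |

The first two rows range over realizable graphs. In the last two, the graph is arbitrary and must be an induced subgraph of the compatibility graph of a filter with at most $n+a$ states. The lower bounds are unconditional and allow any number of outputs. The upper bounds need only two outputs.

One mechanism explains the first and third rows. In principle, a transition holds $\log n$ bits. But transitions must preserve compatibility, and in a sufficiently irregular graph this forces nearly all the states moved by an observation to land in one clique, or on a spare state. A typical graph has cliques of logarithmic size, which leaves about $\log\log n$ bits per transition. We construct graphs that are irregular in the same way but have cliques of bounded size.

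### A. Context, related work, and roadmap

Combinatorial filters were named by Tovar *et al.* [2], and O'Kane and Shell [3] proved their minimization hard. The covering formulation appears in [4], and compatibility itself goes back to Paull and Unger [5]. The realization theorem is restated in [6], and we know of no earlier study of the number of observations it requires. Hardness proofs for binary alphabets, such as [7], [8], also encode graphs in machines, but with many auxiliary states.

The closest combinatorial work concerns covering edges by complete bipartite graphs. The worst $n$-vertex graphs need $n-\Theta(\log n)$ of them, by results of Chung [9], Tuza [10], and Rödl and Ruciński [11]. Such covers of the complement graph describe two-output filters that expose every incompatibility within one step. Our Lemma 6 and Theorem 17 are counterparts of these covering results. Their lower bounds do not transfer to general filters, where one incompatibility can be deduced from another.

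We borrow four classical ideas: Shannon's counting argument [12], Lupanov's tabulation of patterns on short blocks [13], the asymmetry of random graphs [14], and the Ramsey–Turán device of placing sparse graphs inside the parts of a multipartite graph [15].

Section II gives definitions, Section III gives constructions, and Section IV proves lower bounds. Section V combines these into the tradeoff, and Section VI treats the repair condition.

## II. Preliminaries

### A. Basic definitions

**Definition 1** (filter [1]). A *filter* $\mathscr F=(V,v_0,Y,\tau,C,c)$ has a finite state set $V$, an initial state $v_0$, a non-empty set $Y$ of observations, a partial transition function $\tau:V\times Y\hookrightarrow V$, and an output function $c:V\to C$. Every state is reachable from $v_0$.

We write $vw$ for the state reached from $v$ by the string $w$, when it exists.

**Definition 2** (compatibility). A string $w$, possibly empty, *separates* $u$ and $v$ if $uw$ and $vw$ exist and have different outputs. States are *compatible* if no string separates them. The *compatibility graph* $G_{\mathscr F}$ joins distinct compatible states, and $\mathscr F$ is said to *realize* it.

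**Definition 3** (comparable zip candidates [1, Def. 19]). A filter has *comparable zip candidates* if, whenever $u,v$ are compatible and $uy,vy$ exist for some $y\in Y$, the closed neighborhood in $G_{\mathscr F}$ of one of $uy,vy$ contains that of the other.

This is the repair condition. The efficiently minimizable class of [1] consists of filters that satisfy it and whose graphs come from an *efficiently coverable* family, one on which minimum clique covers can be found in polynomial time.

A graph is realizable if and only if it is disconnected or complete [1, Thm. 17]. We study the cost of realizing it.

**Definition 4** (observation numbers). For a realizable graph $G$, let $\operatorname{obs}(G)$ be the fewest observations in a filter realizing $G$. For any $n$-vertex graph $H$ and integer $a\ge1$, let $\operatorname{obs}_a(H)$ be the minimum of $\operatorname{obs}(G)$ over realizable graphs $G$ with at most $n+a$ vertices that contain $H$ as an induced subgraph. The states outside $H$ are *spare*. Let $W(n,a)$ be the maximum of $\operatorname{obs}_a(H)$ over $n$-vertex graphs.

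Disjoint union is written $+$, so $H+K_1$ is $H$ with an isolated vertex added. Thus $\operatorname{obs}_a(H)\le\operatorname{obs}(H+K_1)$.

### B. Observations as partial homomorphisms

A *partial homomorphism* of $G$ is a partial map from $V(G)$ to itself that sends any two adjacent vertices in its domain to adjacent *or equal* vertices. A *non-edge* is a pair of distinct, non-adjacent vertices.

**Lemma 5.** A filter with state set $V(G)$ realizes $G$ if and only if:

1. adjacent vertices have equal outputs;
2. every observation acts as a partial homomorphism of $G$;
3. every non-edge is separated by some string.

*Proof.* Conditions 1 and 3 are plainly necessary. So is condition 2, because if $w$ separates $uy$ and $vy$, then $yw$ separates $u$ and $v$. Conversely, conditions 1 and 2 imply, by induction on length, that no string separates adjacent vertices. ∎

In our constructions, an observation is undefined wherever its action is not specified.

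### C. Typical graphs

A property holds for *almost every* $H$ if its probability tends to 1 when $H$ is uniformly random on $[n]=\{1,\dots,n\}$.

Among graphs on $N$ labeled vertices, $(1-o(1))N2^{\binom{N-1}{2}}$ have an isolated vertex. The other disconnected graphs number at most
$$\sum_{2\le k\le N/2}\binom Nk2^{\binom N2-k(N-k)}=o\Big(2^{\binom{N-1}{2}}\Big).$$
Hence, a graph property that holds of $H+K_1$ for almost every $H$ holds for almost every realizable graph.

## III. Realization with Fewer Observations

### A. Revisiting the original construction

One observation can serve all the non-edges at a vertex.

**Lemma 6.** Every realizable graph $G$ on $N\ge2$ vertices is realized by a filter with at most $N-1$ observations and comparable zip candidates.

*Proof.* A complete graph is realized by a chain with one observation and one output.

Otherwise, give one component output 0 and the rest output 1. List the vertices as $v_1,\dots,v_N$, with $v_1$ initial. For $i<N$, observation $y_i$ sends $v_i$ to $v_{i+1}$. It sends all other vertices non-adjacent to $v_i$ to a single state whose output differs from that of $v_{i+1}$.

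Every state is reachable and every non-edge is separated. An observation defined at both ends of an edge sends them to the same state. So Lemma 5 applies, and Definition 3 holds. ∎

### B. Reusing incompatibilities

Longer strings can help enormously. Consider the Paley graph on $\mathbb Z_n$, for a prime $n\equiv1\pmod4$, and add an isolated initial vertex $z$ with its own output. Let $g$ be a primitive root. The automorphisms $v\mapsto v+1$ and $v\mapsto g^2v$ can carry any non-edge of the Paley graph to $\{0,g\}$. A third observation, sending $0$ to $z$ and both $g$ and $z$ to $0$, completes a realization.

Most graphs have no symmetries, but they can still send their non-edges to a small subgraph to be separated there. For $s\ge1$ and $m=2^s$, let $\Gamma_s$ be the disjoint union of three pieces:

- The *table* has index vertices $x^\sigma_j$ and pattern vertices $t^\sigma_P$, where $\sigma\in\{0,1\}$, $j\in[s]$ and $P\subseteq[s]$. Its only non-edges are the pairs $\{x^\sigma_j,t^\sigma_P\}$ with $j\notin P$.
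- The *conveyor* has vertices $p_k,p'_k$ for $k\in[m]$. Its only non-edges are the pairs $\{p_k,p'_k\}$.
- The *dispatcher* is an independent set of $m$ vertices.

Altogether, $\Gamma_s$ has $5m+2s\le6m$ vertices.

**Lemma 7.** Suppose $G$ has $N$ vertices, including an isolated vertex $z$, and $G-z$ contains an induced copy of $\Gamma_s$. Then
$$\operatorname{obs}(G)\le\frac N{2s}+\frac{(s+1)N}{2^s}+4s+5.$$
In particular, $N/\operatorname{obs}(G)\ge2s-O(1)$.

*Proof.* Make $z$ initial, with output 1, and give all other vertices output 0. Fix a vertex $o\ne z$. We use five groups of observations.

*(a) The table.* For each index vertex $x$, one observation sends $x$ to $z$ and the pattern vertices non-adjacent to $x$ to $o$. These $2s$ partial homomorphisms separate all non-edges of the table.

*(b) The conveyor.* One observation sends $p_1$ to $z$ and $p'_1$ to $o$. Another sends $p_k,p'_k$ to $p_{k-1},p'_{k-1}$ for all $k\ge2$. Both are partial homomorphisms, and strings over them separate all non-edges of the conveyor.

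*(c) Most non-edges of $G$.* Let $h=\lceil N/(2s)\rceil$. Partition $V(G)$ into blocks $B_i$, for $i\in\mathbb Z_{2h}$, each of size at most $s$. Number the vertices within each block. For each $0\le i<h$, introduce one observation that acts as follows, for both $\sigma=0$ and $\sigma=1$:

- it sends vertex number $j$ of $B_{i+\sigma h}$ to $x^\sigma_j$;
- it sends each vertex $v$ of the next $h-1$ blocks to $t^\sigma_P$, where $P$ lists the numbers of $v$'s neighbors in $B_{i+\sigma h}$.

A pair goes to a non-edge exactly when it is a non-edge between some $B_{i+\sigma h}$ and the next $h-1$ blocks. So the observation is a partial homomorphism, and these pairs are separated through the table.

Of two distinct blocks that are not diametrically opposite, one is among the $h-1$ blocks following the other. Hence, only non-edges inside the sets $B_i\cup B_{i+h}$ remain.

*(d) The remaining non-edges.* Those sets are disjoint and have size at most $2s$. The edges of $K_{2s}$ split into $2s-1$ matchings, so the remaining non-edges do too, with at most $N/2$ pairs in each matching. Cut every matching into pieces of at most $m$ pairs. For each piece, one observation sends its $k$th pair to $p_k,p'_k$.

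Only non-edges go to non-edges, and each pair of the piece is separated through the conveyor. This takes at most $sN/m+2s$ observations.

*(e) Reachability.* Any map whose domain is independent is a partial homomorphism. One observation leads from $z$ through the dispatcher's vertices in turn. A further $\lceil N/m\rceil$ observations, defined on the dispatcher, have images covering $V(G)$.

Lemma 5 now applies, and adding the five counts gives the bound. Since $2^s\le N$, the bound is $\frac N{2s}(1+O(1/s))$, which gives the last assertion. ∎

### C. Spreading observations over copies

When states are plentiful, a symbol can have different meanings in different copies of the graph.

**Lemma 8.** If $G$ is disconnected, then the disjoint union of $\ell$ copies of $G$ can be realized with $\lceil\operatorname{obs}(G)/\ell\rceil+2$ observations.

*Proof.* Take a filter realizing $G$ with $d=\operatorname{obs}(G)$ observations. It has two states with different outputs, since $G$ is not complete. Split its observations into groups $Y_i$, for $i\in\mathbb Z_\ell$, each of size at most $\lceil d/\ell\rceil$.

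Use states $(v,i)$ with output $c(v)$, starting at $(v_0,0)$. The $j$th new observation acts within copy $i$ as the $j$th member of $Y_i$, if there is one. A *rotation* sends $(v,i)$ to $(v,i+1)$. A *marker* sends all of copy 0 to one state, and all other copies to one state with a different output.

Each of these is a partial homomorphism. By inserting rotations, any original string can be simulated from any copy. So all states are reachable, and non-edges within copies are separated. For a pair in different copies, rotate until one member lies in copy 0, then apply the marker. ∎

The proofs of Lemmas 6 and 7 use at most two outputs, and the construction in Lemma 8 adds none.

## IV. Lower Bounds from Rigidity

### A. What can one observation do?

The observations in group (c) above send almost every vertex into a clique. Could some other kind of observation do better? In irregular graphs, the only real alternative is to leave vertices where they are.

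**Definition 9** (rigid graph). An $n$-vertex graph is *$\omega$-rigid* if, for each of its partial homomorphisms $f$, there is a set $Q$ of at most $\omega$ vertices such that $f(v)\in Q\cup\{v\}$ for all but at most $n^{0.95}$ vertices $v$ in the domain of $f$.

**Lemma 10.** Let $p=n^{-0.45}$. Form $H$ on $[n]$ by choosing edges independently, each with its own probability in $[p,1/2]$. With probability $1-o(1)$, uniformly over these choices, $H$ is $\omega(H)$-rigid, where $\omega(H)$ is its clique number.

*Proof.* Put $r=\lceil10\ln n/p\rceil$. We first establish two properties.

**(R1)** *Any two disjoint sets of $r$ vertices are joined by an edge.* This fails with probability at most $n^{2r}e^{-pr^2}\le n^{-8r}$.

**(R2)** *For any $2r$ distinct vertices $u_1,\dots,u_r,w_1,\dots,w_r$, there are $i<j$ such that $u_iu_j$ is an edge and $w_iw_j$ is not.* Each pair $i<j$ works with probability at least $p/2$. These events involve different vertex pairs, so they are independent. The failure probability is at most
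$$n^{2r}e^{-pr(r-1)/4}\le n^{2.5-r/2}.$$

Assume both properties, and let $f$ be a partial homomorphism. Let $Q$ be the set of vertices with at least $r$ preimages. By (R1), $Q$ is a clique.

Let $X$ consist of the vertices $v$ in the domain with $f(v)\notin Q\cup\{v\}$. Every vertex has fewer than $r$ preimages in $X$. Repeatedly choose a remaining $u\in X$, and discard every $v\in X$ for which $\{v,f(v)\}$ meets $\{u,f(u)\}$. Each round discards at most $2r$ vertices.

If $|X|\ge2r^2$, this yields $u_1,\dots,u_r$ such that the $2r$ vertices $u_i,f(u_i)$ are distinct. Then (R2) gives an edge that $f$ sends to a non-edge, which is impossible. So $|X|<2r^2\le n^{0.95}$ for large $n$. ∎

### B. Short descriptions of filters

A filter determines its compatibility graph, and rigidity makes each observation cheap to describe.

**Lemma 11.** Let $H$ be a random graph on $[n]$, drawn so that no single graph has probability above $2^{-E}$. For integers $a,\omega\ge1$, put $M=n+a$ and
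$$\beta=n\log(a+\omega+2)+(a+\omega+2n^{0.95})\log(M+1).$$
The probability that $H$ is $\omega$-rigid and also satisfies
$$\operatorname{obs}_a(H)\le\frac{E-n-M\log M}{\beta}$$
is at most $2^{-n}$.

*Proof.* We count the $\omega$-rigid graphs $H$ with $\operatorname{obs}_a(H)\le d$. Name the states of a witnessing filter so that $[n]$ induces $H$. Pad its transition table with empty rows and columns, to obtain $M$ states and $d$ observations. Then $H$ is determined by this table and by the partition of the states according to output. There are at most $M^M$ such partitions.

Fix one observation. Restricted to the vertices of $H$ that it sends into $H$, it is a partial homomorphism of $H$. We can therefore specify the observation by giving:

- the set $Q$ of Definition 9, in at most $(M+1)^\omega$ ways;
- the exceptional vertices and their images, in at most $(M+1)^{2n^{0.95}}$ ways;
- the transitions from spare states, in at most $(M+1)^a$ ways;
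- for every other vertex, one of at most $a+\omega+2$ destinations: a spare state, a member of $Q$, itself, or none.

This makes at most $2^\beta$ possibilities per observation, and at most $M^M2^{d\beta}$ graphs. For $d\le(E-n-M\log M)/\beta$, their total probability is at most $2^{-n}$. ∎

### C. Graphs that need linearly many observations

Lemma 11 is strongest when $E$ is large and $\omega$ is small. A uniformly random graph has large cliques, and a random bipartite graph is not rigid, since either side can be permuted freely. Adding a few edges inside each side gives rigidity while keeping the cliques bounded.

**Lemma 12.** For large $n$ and $1\le a\le n/\log n$,
$$n/W(n,a)\le2\log a+O(1),$$
with an absolute implied constant. Moreover, $W(n,1)\ge n/(4\log13+o(1))$.

*Proof.* Split $[n]$ into $a+1$ parts of nearly equal size. Choose edges independently, with probability $1/2$ between parts and $p=n^{-0.45}$ inside parts.

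Some part contains a $K_6$ with probability at most $n^6p^{15}=n^{-0.75}$. By Lemma 10, the graph $H$ is therefore $(5a+5)$-rigid with probability $1-o(1)$.

In Lemma 11, take $\omega=5a+5$ and let $E$ be the number of pairs between parts. Then
$$E\ge\frac a{a+1}\cdot\frac{n^2}2-\frac n2,\qquad \beta=n\big(\log(6a+7)+O(1)\big).$$
With probability $1-o(1)$, it follows that
$$\frac n{\operatorname{obs}_a(H)}\le2\Big(1+\frac1a\Big)\frac\beta n\Big(1+O\Big(\frac{\log n}n\Big)\Big)=2\log a+O(1).$$
For $a=1$ we have $\beta/n=\log13+o(1)$, which gives the second assertion. ∎

**Theorem 13.** For all large $N$, the maximum of $\operatorname{obs}(G)$ over realizable $N$-vertex graphs lies between $N/15$ and $N-1$.

*Proof.* The upper bound is Lemma 6. For the lower bound, take $G=H+K_1$, where $H$ attains $W(N-1,1)$, and note that $4\log13<15$. ∎

A linear bound holds even for graphs arising within the tractable class of [1].

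**Corollary 14.** For all large odd $N$, some $N$-state filter in the efficiently minimizable class of [1] has a compatibility graph $G$ with $\operatorname{obs}(G)\ge N/38$.

*Proof.* Write $N=2n+1$ and draw $H$ as in Lemma 12 with $a=1$. With probability $1-o(1)$, it is connected and 10-rigid. Form $G$ by attaching a leaf to each vertex of $H$ and adding an isolated vertex $z$.

Graphs of this form are efficiently coverable, since the leaf edges and $\{z\}$ form a minimum clique cover. Lemma 6 realizes $G$ with comparable zip candidates.

Now take any filter realizing $G$. All states of $H$ have the same output. So a pair in $H$ is incompatible exactly when some string keeps it in $H$ until the last step, and then takes it to a non-edge involving a leaf or $z$. Those non-edges do not depend on $H$. Hence, the transitions leaving the states of $H$ determine $H$.

Restrict an observation to the states of $H$, and replace each leaf destination by its neighbor. On vertices not sent to $z$, the result is a partial homomorphism of $H$. As in Lemma 11, it is described by $n(\log13+o(1))$ bits, and one more bit per vertex undoes the replacement.

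The same counting now shows that, with probability $1-o(1)$, at least $n/(4\log26+o(1))$ observations are needed. This exceeds $N/38$ for large $N$. ∎

## V. Trading States for Observations

### A. Few spare states

Lemma 7 needs a copy of $\Gamma_s$. One can be built from spare states, and a typical graph already contains one of logarithmic size. Choosing the better of these options is asymptotically optimal.

**Theorem 15.** The following hold for large $n$, with absolute implied constants.

1. For $1\le a\le n/\log n$,
$$n/W(n,a)=2\log a+O(1).$$
2. For almost every $H$, simultaneously for all $1\le a\le n/\log n$,
$$n/\operatorname{obs}_a(H)=2\log(a+\log n)+O(1).$$
3. For almost every $H$,
$$n/\operatorname{obs}(H+K_1)=2\log\log n+O(1).$$

*Proof.* First let $H$ be arbitrary. For $a\ge14$, put $s=\lfloor\log(a/7)\rfloor$. The graph $H+\Gamma_s+K_1$ has at most $n+a\le n(1+1/\log n)$ vertices. Since $s\le\log n$, Lemma 7 gives
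$$n/\operatorname{obs}_a(H)\ge2\log a-O(1).\tag{1}$$
For $a<14$ this inequality is trivial. Together with Lemma 12, it proves part 1.

Now let $H$ be uniformly random, and put $s=\lfloor\log\log n\rfloor-4$. Then $\Gamma_s$ has $k\le\frac12\log n$ vertices. To find an induced copy in $H$, take $k$ disjoint sets of $\lfloor n/k\rfloor$ vertices and choose one vertex from each in turn. Given the earlier choices, each candidate has the required adjacencies independently, with probability at least $n^{-1/2}$. The procedure fails with probability at most $k(1-n^{-1/2})^{\lfloor n/k\rfloor}=o(1)$. By Lemma 7, almost every $H$ thus satisfies
$$n/\operatorname{obs}_a(H)\ge n/\operatorname{obs}(H+K_1)\ge2\log\log n-O(1).\tag{2}$$

In the other direction, a union bound shows that almost every $H$ has no clique of size $\omega=\lceil3\log n\rceil$. By Lemma 10, almost every $H$ is $\omega$-rigid. Apply Lemma 11 with $E=\binom n2$, noting that $\beta=n(\log(a+\log n)+O(1))$. A union bound over the at most $n$ values of $a$ gives
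$$n/\operatorname{obs}_a(H)\le2\log(a+\log n)+O(1).\tag{3}$$

Since $\log(a+\log n)\le\max\{\log a,\log\log n\}+1$, inequalities (1)–(3) prove part 2. Part 3 follows from (2) and (3) with $a=1$. ∎

### B. Many spare states

Once spare states are numerous, rigidity ceases to matter and plain counting gives the right order.

**Theorem 16.** For $a\ge n/\log n$,
$$W(n,a)=\Theta\Big(1+\frac{n^2}{(n+a)\log n}\Big).$$
For almost every $H$, the same estimate holds for $\operatorname{obs}_a(H)$, simultaneously for all such $a$.

*Proof.* The construction behind (1) places any $H$ in a disconnected graph with at most $n+n/\log n$ vertices, realized with $O(n/\log n)$ observations. This suffices for $a<n$. For $a\ge n$, apply Lemma 8 with $\ell=\lfloor(n+a)/(2n)\rfloor$.

For the lower bound, let $M=n+a$. Counting transition tables and output partitions shows that at most $(M+1)^{M(d+1)}$ graphs on $[n]$ have $\operatorname{obs}_a(H)\le d$. So, with probability at least $1-n^22^{-n}$, a uniformly random $H$ satisfies
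$$(\operatorname{obs}_a(H)+1)\,M\log(M+1)>\binom n2-n$$
for all $a$ with $M\le n^2$. Since $\operatorname{obs}_a(H)\ge1$, this gives the bound in that range. For $M>n^2$, the inequality $\operatorname{obs}_a(H)\ge1$ is enough. ∎

## VI. The Cost of Repairable Zipper Constraints

Lemma 6 yields comparable zip candidates, while Lemma 7 makes no such promise. Can a typical graph be realized both cheaply and with the repair condition? Without spare states, not even a constant fraction of the observations can be saved.

We use two standard facts about independent fair bits. By Harris's inequality [16], increasing events hold together with probability at least the product of their probabilities. By McDiarmid's inequality [17], if $Z$ is a function of $k$ bits and changing one bit changes $Z$ by at most $b$, then $\Pr(Z\le\mathbb EZ-t)\le\exp(-2t^2/(kb^2))$ for $t>0$.

**Theorem 17.** Fix $0<\varepsilon<1$. For almost every $n$-vertex graph $H$, every filter that realizes $H+K_1$ and has comparable zip candidates uses more than $(1-\varepsilon)n$ observations.

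*Proof.* Let $r=\lceil3\log n\rceil$. Almost every $H$ is connected and has the following two properties:

- Any two disjoint $r$-sets are joined by an edge. The failure probability is at most $n^{2r}2^{-r^2}$.
- No two distinct vertices have nested closed neighborhoods. The failure probability is at most $n^2(3/4)^{n-2}$.

We need one more property of $H$, after which we turn to filters.

*Step 1: A pair that escapes every set.* A *configuration* consists of:

- a list of at most $n$ subsets of $[n]$, each of size below $3r$, with no vertex in more than $\log^2n$ of them;
- a set $U$ of at least $\varepsilon n/2$ vertices, none of which appears in the list as a singleton.

There are $2^{O(n\log^2n)}$ configurations. A non-edge $\{u,v\}\subseteq U$ *escapes* if no listed set contains both vertices, every listed set containing $u$ contains a neighbor of $v$, and every listed set containing $v$ contains a neighbor of $u$. We claim that, for almost every $H$, every configuration has an escaping pair.

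Fix a configuration and let $Z$ count its escaping pairs. For $u\in U$, put
$$\lambda(u)=\sum_{S\ni u}2^{1-|S|},$$
summing over the list. Each term is at most $1/2$. Since $|S|2^{1-|S|}\le1$, the weights $\lambda(u)$ sum to at most $n$. So at least $\varepsilon n/4$ vertices of $U$ have weight at most $4/\varepsilon$. Only $O(n\log^2n)$ pairs of these lie in a common listed set.

For any other such pair, the three remaining requirements for escape depend on disjoint sets of vertex pairs. Harris's inequality, together with $1-x\ge4^{-x}$ on $[0,1/2]$, shows that the pair escapes with probability at least
$$\tfrac12\,4^{-\lambda(u)-\lambda(v)}\ge\tfrac12\,4^{-8/\varepsilon}.$$
Hence $\mathbb EZ=\Omega_\varepsilon(n^2)$.

Changing the adjacency of $x$ and $x'$ can affect a pair only if one member is $x'$ and the other equals $x$ or shares a listed set with $x$, or likewise with $x$ and $x'$ exchanged. There are $O(\log^3n)$ such pairs. McDiarmid's inequality gives
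$$\Pr(Z=0)\le\exp\big(-\Omega_\varepsilon(n^2/\log^6n)\big).$$
A union bound over configurations proves the claim.

*Step 2: The configuration of a filter.* Let $H$ have all these properties. Suppose a filter with comparable zip candidates realizes $H+K_1$ using at most $(1-\varepsilon)n$ observations.

No two adjacent vertices have nested closed neighborhoods. So an observation $y$ defined at both ends of an edge must send them to the same state. Group the vertices of $H$ on which $y$ is defined into classes according to destination. No edge joins different classes.

Choose a largest class, and let $S_y$ be the union of the others. Then $|S_y|<3r$. Indeed, if the largest class has at least $r$ vertices, then $|S_y|<r$. Otherwise all classes have fewer than $r$ vertices. If they totaled $3r$ or more, they could be split into two groups of at least $r$ vertices each, with no edge between the groups.

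Call a vertex a *hub* if it lies in more than $\log^2n$ of the sets $S_y$. There are at most $3rn/\log^2n=o(n)$ hubs. Let $S'_y$ be $S_y$ with the hubs removed, and let $U$ consist of the non-hubs $u$ for which no $S'_y$ equals $\{u\}$. Then $|U|\ge\varepsilon n-o(n)$, so the sets $S'_y$ and $U$ form a configuration.

*Step 3: The contradiction.* Let $\{u,v\}$ escape this configuration. As $H$ is connected, $u$ and $v$ have the same output. A string separating them thus begins with an observation $y$ that puts them in different classes.

One of them, say $u$, lies outside the chosen largest class, so $u\in S'_y$. Because the pair escapes, $v\notin S'_y$. Since $v$ is not a hub, it lies in the largest class, and so has no neighbor in $S'_y$. This contradicts escape. ∎

Combining this with Lemma 6 and Theorem 15 gives two thresholds.

> **Realizing a typical graph without spare states.** For almost every realizable $n$-vertex graph, realization becomes possible at $(1+o(1))\,n/(2\log\log n)$ observations. Realization with comparable zip candidates becomes possible only at $(1-o(1))\,n$.

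## VII. Conclusion

The quadratic number of observations in Zhang and Shell's realization theorem can be lowered to linear, and no further in the worst case. The obstruction is that transitions must preserve the graph they help to define. Cliques and spare states both loosen this restriction, which accounts for the doubly logarithmic saving on typical graphs and for the tradeoff with memory. The graph and the zipper constraints also become linked when observations are limited: over a wide range of alphabet sizes, almost every realizable graph occurs, but only in filters that violate the repair condition.

Three questions remain open. The worst-case constant in Theorem 13 is located only between $1/15$ and $1$. Our extremal graphs are probabilistic, and we know no explicit family. And for chordal, perfect, and triangle-free graphs, we leave a gap between the counting bound $\Omega(n/\log n)$ and the linear bound of Lemma 6.
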